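# Storing Only the Rotations: Optimal Layer Quantization at Every Bit Rate, With Fast Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Incoherence processing rotates a layer at random before quantizing it. We ask whether the smallest loss that *any* compression scheme can then reach is compatible with fast inference. We introduce quantization inside the rotations (QuIR), which spends its bits on two products of Householder reflections and keeps only a bidiagonal matrix between them. An $m\times n$ layer is applied to a vector in $O(mn)$ operations, directly from the compressed string and a shared dither. We prove three results. (1) For every weight matrix, every polynomially conditioned Hessian and every bit rate, this one format matches the best possible scheme, using a factor $1+\varepsilon$ more bits. (2) For damped low-rank Hessians, a polynomial-time encoder reaches this optimum for every weight matrix at every fixed rate, including two bits. (3) For general Hessians and Gaussian weights, an explicit polynomial-time encoder strictly improves on the best known tradeoff, which was nonconstructive.

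## 1 Introduction

Post-training quantization replaces the weights $W\in\mathbb R^{m\times n}$ of a layer by a matrix $\hat W$ described with $b$ bits per weight. The usual objective is the proxy loss
$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big),$$
where $H$ is the second moment of the layer's inputs. QuIP [1] multiplies $W$ and $H$ by random orthogonal matrices and then rounds with linear feedback. Its finite-grid guarantee is $\tilde O(\operatorname{tr}(H^{1/2})^2\|W\|_F^2/(n^24^b))$. Later work improves the rounding by treating the rotated weights as i.i.d. Gaussian, and measures itself against the Gaussian rate-distortion limit [3–7].

Rotation preserves singular values, however, so the rotated entries are dependent and the Gaussian limit can be beaten. The dependence is global: small blocks of entries do not reveal it. A scheme that exploits it would seem to have to decompress the whole matrix before using it. As Chee et al. point out, a format that is good enough for storage may be useless for inference.

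We show that there is no such conflict. QuIP generates its rotations from a seed and stores the matrix between them. We store almost nothing in the middle, and use the bits to steer the generation of the rotations.

**Contributions.** (1) We give one format with $O(mn)$-time inference that attains the limit of incoherence processing at every rate (Theorem 3). (2) We attain that limit in polynomial time when $H$ is a damped low-rank matrix, with no distributional assumption on $W$ and no high-rate approximation (Theorem 5). (3) We give an explicit encoder for general $H$ and show that it beats the Gaussian benchmarks at every rate (Theorem 8, Corollary 9). We do not obtain an encoder that is both efficient and exactly optimal for every $H$.

## 2 Related Work

**Rounding after rotation.** OPTQ [2] and LDLQ [1] round entries with error feedback. QuIP# [3] and QTIP [4] replace the scalar grid by lattice and trellis codes. For Gaussian weights, WaterSIC [5, 6] is within 0.255 bit of the waterfilling bound at high rate. The strongest all-rate result we know for a decoder that does not see $H$ is due to Harbuzova, Ordentlich and Polyanskiy [7]. Their random codebook is within 0.11 bit of waterfilling, and they ask for an efficient construction.

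**Using the spectrum of the weights.** Low-rank and low-precision factorizations are analyzed in [8, 9], and [10] gives lower bounds for several fixed formats. Our benchmark ranges over all formats. Quantization on Grassmann manifolds has been studied through ball volumes and random codes [11, 12]. The probabilities in our benchmark are related to spherical integrals [13]. The functional in Section 5 is a form of Voiculescu's free entropy [14, 15].

**Ideas we borrow.** Stewart [16] generates Haar matrices from reflections. We use Golub–Kahan bidiagonalization [17], a discriminant identity found in Dumitriu and Edelman [18], and deferred sampling as in Householder Dice [19]. Quantized rotation parameters appear in wireless feedback [20]. Our coding step is a sequential likelihood encoder [21, 22] with two-point sampling [23]. Searching over seeds to represent weights also appears in [4, 22, 24].

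## 3 Quantization Inside the Rotations: Storage Step

Let $p=\min(m,n)$ and $q=\max(m,n)$, with $q/p$ bounded by a constant. We describe the format for $q\times p$ matrices and transpose if necessary. Unless stated otherwise, $\|W\|_F^2=mn$. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, and "whp" means with probability $1-o(1)$. Running times assume real arithmetic, with the normal distribution function and its inverse as primitives. All proofs are in the Supplement.

### 3.1 The Limit of Incoherence Processing

Let $U,V$ be independent Haar orthogonal matrices. A quantizer receives $(UWV^T,VHV^T)$ and selects one of $2^{bmn}$ matrices. The best expected loss it can have is
$$\mathcal L^*(W,H,b)=\inf_{|\mathcal C|\le 2^{bmn}}\ \mathbf E\min_{X\in\mathcal C}\ell(U^TXV).$$
The codebook $\mathcal C$ is arbitrary and may be tailored to $(W,H)$.

This benchmark also covers methods with other preprocessing. Fixing a method's shared randomness fixes a codebook, so its loss averaged over all rotations of the input is at least $\mathcal L^*$. Hence no rotation-invariant guarantee on expected loss can be smaller than $\mathcal L^*$, provided $b$ counts all stored bits.

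For $s\in\mathbb R_+^p$, let $X_s$ be a uniformly rotated matrix with singular values $s$.

**Lemma 1.** *For every $L>\mathcal L^*(W,H,b)$ there is an $s$ with*
$$\mathbf P(\ell(X_s)\le L)\ \ge\ \tfrac12(1-\mathcal L^*/L)\,2^{-bmn}.$$

### 3.2 A Format With Efficient Multiplication

For nonzero $y\in\mathbb R^d$, let $\varsigma=1$ if its first entry is nonnegative and $\varsigma=-1$ otherwise. Put
$$u=y/|y|+\varsigma e_1,\qquad R(y)=-\varsigma\,(I-2uu^T/|u|^2).$$
This symmetric orthogonal matrix exchanges $e_1$ and $y/|y|$. In a larger space it acts on the last $d$ coordinates. QuIR represents
$$\hat W=R(y_1)\cdots R(y_p)\;B\;R(z_p)\cdots R(z_1),\tag{1}$$
where $y_k\in\mathbb R^{q-k+1}$, $z_k\in\mathbb R^{p-k+1}$, and $B$ is upper bidiagonal. We store $B$ in $O(n\log n)$ bits.

List the $N=pq+p$ coordinates of the vectors in the order $z_1,y_1,z_2,y_2,\dots$. Encoder and decoder share a *dither*: independent uniform numbers $r_i,r_i'\in[0,1)$ for $i\le N$. The string cuts the list into blocks. For each block it stores the length and one integer $j$, using $O(\log n)$ bits. Coordinate $i$ of that block is
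$$g(r_i+j\,r_i'\bmod 1).\tag{2}$$
Here $g$ is affine on $[0,1/q)$ and a normal quantile function on the rest, chosen so that it maps the uniform law to
$$\nu=(1-1/q)\,\mathcal N(0,1)+(1/q)\operatorname{Unif}[-q,q].$$

> **Algorithm 1: QuIR inference on a vector $x$**
> 1. Read the string forward. For $k=1,\dots,p$, generate $z_k$ by (2) and set $x\gets R(z_k)x$.
> 2. Set $x\gets Bx$.
> 3. Read the string backward. For $k=p,\dots,1$, generate $y_k$ and set $x\gets R(y_k)x$.

This takes an absolute constant number of operations per weight and $O(m+n)$ working memory. Multiplication by $\hat W^T$ is symmetric.

### 3.3 Deriving the Optimality of the Format

A *sampler* is a randomized procedure that emits coordinates $x_1,\dots,x_N$ and then $B$. These define a matrix $X$ through (1). Given the sampler's entire past, $x_i$ has a density $f_i$. With $\varphi$ the standard normal density, the *surprise* of a run is
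$$\Lambda=\sum_i\log\frac{f_i(x_i)}{\varphi(x_i)}.$$
For a fixed constant $c$, a run is *regular* if all $2p$ vectors have norm in $[q^{-2},q/2]$ and $\|B\|_F\le q^c$. A sampler is *efficient* if it runs in polynomial time and each $f_i$ is a Gaussian density whose parameters it computes.

**Lemma 2.** *Fix $\varepsilon,c>0$. Every sampler can be coupled with an encoder so that the following holds outside an event of probability $O(1/n)$. If the run is regular, the string has at most $(1+\varepsilon)\Lambda/\log2+O(n\log n)$ bits and $\|\hat W-X\|_F\le q^{-c}$. The encoder runs in polynomial time if the sampler is efficient.*

Combining the two lemmas gives our first main result.

**Theorem 3.** *Fix $\varepsilon,c>0$. Let $W$ and $b>0$ be arbitrary, and let $H\succ0$ have condition number at most $n^c$. With probability $1-O(1/n)$ over the dither, some string of at most $(1+\varepsilon)bmn+O(n\log n)$ bits decodes to a matrix with*
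$$\ell(\hat W)\le\mathcal L^*(W,H,b)+n^{-c}\,\ell(0).$$

**Remarks.** The competing scheme may use unlimited time and a codebook designed for this layer, while Algorithm 1 is the same for all layers. The damping $H\gets H+\alpha\operatorname{mean}(\operatorname{diag}H)I$ of [1, 2] makes the condition number $O(n)$, so the hypothesis covers all damped Hessians.

## 4 Quantization Inside the Rotations: Encoding Step

Theorem 3 shows that a good string exists. To find it we need an efficient sampler.

### 4.1 Gaussian Programs

A *Gaussian program* draws each of the $2p$ vectors from a nondegenerate law $\mathcal N(\mu,\Sigma)$ whose parameters it computes from the past in polynomial time. It then outputs $B$. The *cost* of a draw in dimension $d$ is
$$\min_{\tau>0}\operatorname{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,\tau I)\big)=\frac d2\log\frac{\rho^2}{d}-\frac12\log\det\Sigma,\qquad\rho^2=|\mu|^2+\operatorname{tr}\Sigma.\tag{3}$$
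The cost of a run is the sum over its draws.

**Lemma 4.** *A Gaussian program with $\|B\|_F\le q^c$ whp yields an efficient sampler of the same matrix. Whp its run is regular and $\Lambda\le\mathrm{cost}+o(mn)$.*

Drawing a Gaussian vector one coordinate at a time is linear feedback through an LDL factorization. The inner loop of the encoder is therefore a relative of LDLQ.

### 4.2 An Optimal Encoder at Every Rate

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $H$. In the next theorem we allow zero padding and a low-rank additive term. Inference remains $O(mn)$.

**Theorem 5.** *Fix $b,\varepsilon>0$. There are $\delta>0$ and a polynomial-time encoder such that, for all large $n$ and all $W$ and $H\succ0$, the output has at most $(b+\varepsilon)mn$ bits and*
$$\mathbf E\,\ell(\hat W)\le\frac{\lambda_{\lceil\delta n\rceil}}{\lambda_n}\,\mathcal L^*(W,H,b)+\varepsilon\,\frac{\operatorname{tr}H}{n}\|W\|_F^2.$$

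**Remarks.** Chee et al. observe that Hessians are approximately low-rank, and they damp them before rounding. For a damped Hessian of rank $o(n)$, the ratio above equals 1. The case $H=I$ gives asymptotically optimal polynomial-time quantizers for orthogonal groups and Stiefel manifolds of proportional rank.

The encoder takes a solution of a constant-size problem and magnifies it. We now describe the form of that solution.

**Plans.** Let $A$ be $q\times p$ with $\|A\|\le1$, and put $w=\lceil p^{1/4}\rceil$. A plan has $p$ stages. Stage $k$ starts from a diagonal $(q-k+1)\times(p-k+1)$ matrix $A_k$ with sorted entries in $[0,1]$. The matrix $A_1$ holds the singular values of $A$.

Cut $[0,1]$ into $\lceil\sqrt p\rceil$ equal intervals. Within each interval, bundle the indices of consecutive diagonal entries into *groups* of exactly $w$, leaving fewer than $w$ indices *loose*. Bundle the $q-p$ surplus rows in the same way. There are $O(p^{3/4})$ groups and $O(p^{3/4})$ loose indices.

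Let $\bar A_k$ be $A_k$ with its diagonal averaged over each group. Let $\mathcal G_k$ be the product of one copy of the orthogonal group $\mathrm O(w)$ per group. Each copy acts simultaneously on that group's rows and columns, or only on rows for a surplus group. This action fixes $\bar A_k$.

A *plan* chooses $s_k\in[0,1]$ and unit vectors $u_k,v_k$ at each stage. The next matrix $A_{k+1}$ holds the singular values of $\bar A_k$ restricted to $u_k^\perp\times v_k^\perp$.

Take the mean and covariance of the uniform law on the $\mathcal G_k$-orbit of $(u_k,v_k)$, and add $p^{-4}I$ to the covariance. Call the resulting Gaussian $\gamma_k=\mathcal N(\mu_k,\Sigma_k)$. Let $\gamma_k^0$ be the law of two independent centered isotropic Gaussian vectors, each with expected squared norm 1. Define
$$\mathrm{cost}=\sum_k\operatorname{KL}(\gamma_k\|\gamma_k^0),\qquad \mathrm{err}=\|A\|_F^2+|s|^2-2\sum_ks_k\,u_k^T\bar A_kv_k.$$

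Every codebook, however unstructured, is matched by a plan.

**Lemma 6.** *Every such $A$ has a plan with*
$$\mathrm{cost}\le bpq\log2+O(p^{7/4}\log p),\qquad\mathrm{err}\le\mathcal L^*(A,I,b)+O(p^{3/4}).$$

A plan for $A$ can be executed on $A\otimes I_M$.

> **Algorithm 2: Magnifying a plan by a factor $M$**
>
> Start with the singular bases of $A\otimes I_M$ as working bases. For $k=1,\dots,p$:
> 1. For each group, rotate its working basis vectors by an independent Haar element of $\mathrm O(wM)$, the same on both sides.
> 2. In these bases draw matrices $Y,Z$ with $M$ columns each. Independently for $l,j\le M$, the vector $\big((Y_{(i,l),j})_i,(Z_{(i,l),j})_i\big)$ has law $\mathcal N(\mathbf 1_{l=j}\,\mu_k,\ \Sigma_k/M)$.
> 3. Apply Gram–Schmidt to get orthonormal frames $\hat Y_k,\hat Z_k$.
> 4. Restrict $\bar A_k\otimes I_M$ to the orthogonal complements of these frames. Its singular bases become the new working bases.
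>
> Return $X=\sum_ks_k\hat Y_k\hat Z_k^T$.

**Lemma 7.** *Fix a plan with $p$ larger than a suitable constant, and let $M\to\infty$. Algorithm 2 is a Gaussian program. Its cost is at most $M^2(\mathrm{cost}+o(1))$ whp, and*
$$\mathbf E\|X-A\otimes I_M\|_F^2\le M\big(\mathrm{err}+O(p^{7/8})+o(1)\big).$$

A finite library of plans approximately covers all spectra, and Theorem 5 follows.

## 5 Extensions and Further Analyses

### 5.1 An Explicit Encoder for General Hessians

Let $X$ be any Gaussian random matrix. Its mean and covariance may depend on $W$ and $H$; for instance, $X$ may be $W$ plus noise shaped by $H$. We bidiagonalize $X$ while sampling it.

> **Algorithm 3: Deferred bidiagonalization**
>
> Draw $z_1\sim\mathcal N(0,I)$ and set $X\gets XR(z_1)$. For $k=1,\dots,p$:
> 1. Sample entries $k,\dots,q$ of column $k$ from their conditional law. Call them $y_k$. Set $B_{kk}=|y_k|$ and $X\gets R(y_k)X$.
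> 2. If $k<p$, sample entries $k+1,\dots,p$ of row $k$ in the same way. Call them $z_{k+1}$. Set $B_{k,k+1}=|z_{k+1}|$ and $X\gets XR(z_{k+1})$.

The original $X$ then has the form (1). Let $a=q/p$, and let $\mu_X$ be the empirical law of the singular values of $X/\sqrt p$. For $\eta\ge0$ and independent $x,x'\sim\mu$, define
$$\log\mathcal P_\eta(\mu)=c_a+\frac1a\mathbf E\Big[\log(|x-x'|+\eta)+\log(x+x'+\eta)+2(a-1)\log(x+\eta)\Big],$$
where $c_a=\frac12-\frac a2\log a+\frac{(a-1)^2}{2a}\log(a-1)$ and $0\log0=0$.

**Theorem 8.** *Fix $\varepsilon,\eta>0$. Let $X$ be Gaussian with covariance $\Sigma\succ0$ on $\mathbb R^{mn}$, where $\|\Sigma\|=O(1)$ and $\mathbf E\|X\|_F^2=O(mn)$. A polynomial-time encoder can be coupled with $X$ so that whp $\|\hat W-X\|_F\le1/n$ and the number of bits per weight is at most*
$$\frac{1+\varepsilon}{2}\log_2\frac{\mathcal P_\eta(\mu_X)}{\det(\Sigma)^{1/mn}}+o(1).$$

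**Remarks.** A Gaussian codebook would have the mean squared entry of $X$ in the numerator. Hiai and Petz [15] show that the rate function for Wishart spectra vanishes only at the Marchenko–Pastur law. In our normalization, this says that a compactly supported $\mu\ne\delta_0$ satisfies
$$\mathcal P_0(\mu)\le\frac1a\int x^2\,d\mu,\tag{4}$$
with equality only if $\mu$ is the limiting law of a matrix with i.i.d. centered Gaussian entries. We call such laws *Marchenko–Pastur*. The right side of (4) is the mean squared entry, so every other spectrum saves bits.

### 5.2 Beating the Gaussian Benchmarks

For i.i.d. $\mathcal N(0,1)$ weights, the random codebook of [7] attains loss $D_{\rm rc}$ per weight at rate $R_{\rm rc}$, where
$$D_{\rm rc}=\mathbf E\frac{\lambda}{1+T\lambda},\qquad R_{\rm rc}=\tfrac12\mathbf E\log_2(1+T\lambda).$$
Here $T>0$ is a parameter and $\lambda$ follows the spectral law of $H$.

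**Corollary 9.** *Let $m/n$ converge. In each case below there is a constant $c>0$ for which a polynomial-time QuIR encoder succeeds whp.*

1. *Let $H=I$ and $\|W\|=O(\sqrt n)$, and let $\mu_W$ converge to a law that is not Marchenko–Pastur. For each $b>0$, it reaches loss $(4^{-b}-c)mn$ with $b$ bits per weight.*
2. *Let $W$ be i.i.d. $\mathcal N(0,1)$ and $\|H\|=O(1)$. Let the spectral law of $H$ converge to a law with at least two positive support points. For each $T>0$, it reaches loss $(D_{\rm rc}+o(1))mn$ with $R_{\rm rc}-c$ bits per weight.*

**Remarks.** For the spectra excluded from part 2, the bound of [7] already equals the waterfilling lower bound. The gain in part 2 comes from coding the rows jointly: the quantized rows share a covariance, and the format exploits it without knowing $H$.

## 6 Conclusion

After incoherence processing, requiring $O(mn)$-time inference costs asymptotically nothing in bits or in loss. One format attains the optimum at every rate. The optimal string can be found in polynomial time for damped low-rank Hessians.

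**Limitations.** An efficient optimal encoder for arbitrary $H$ remains open. The library in Theorem 5 comes from compactness, and we do not bound its size or the dimension at which the guarantee begins. The exponents in our encoding times grow with $1/\varepsilon$. We do not charge for the dither, which is independent of the data and can be shared among layers. Algorithm 1 applies its reflections sequentially, so its operation count does not predict GPU latency. We report no experiments.

## Supplement: Proofs

We use Mirsky's inequality: the sorted singular values of two matrices differ in $\ell_1$ (respectively $\ell_2$) by at most their nuclear (respectively Frobenius) distance.

### Subsection 3.1 (The Limit of Incoherence Processing)

**Proof of Lemma 1.** Choose $\mathcal C$ with expected loss at most $(L+\mathcal L^*)/2$. By Markov's inequality, some codeword has loss at most $L$ with probability at least $\frac12(1-\mathcal L^*/L)$. By a union bound, one fixed codeword $X$ accounts for at least a $2^{-bmn}$ share of this probability. Finally, $U^TXV$ has the law of $X_s$, where $s$ lists the singular values of $X$. ∎

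### Subsection 3.3 (Deriving the Optimality of the Format)

**Proof of Lemma 2.** Let $h=q^{-c'}$ for a large integer $c'$. Partition $[-q,q)$ into cells $[kh,(k+1)h)$, and extend the two extreme cells to $\pm\infty$. Each cell has $\nu$-mass at least $1/D$, where $D=2q^2/h$. Let $T$ be a large constant power of $D$, and let $K=\lceil TDq^8\rceil$. We write $f_i(I)$ for the mass that $f_i$ gives to a cell $I$.

*Encoding one block.* For each $0\le j<K$, continue a separate copy of the sampler from its current state, with independent private randomness. At position $i$, let $I_i$ be the cell containing $g(r_i+jr_i'\bmod1)$, and draw $x_i$ from $f_i$ conditioned on $I_i$. Track the weight $\prod f_i(I_i)/\nu(I_i)$, taken over the current block. Stop when the weight reaches $T$, when it vanishes, or when $i=N$. Call its final value $\omega_j$.

Choose $J$ with probability proportional to $\omega_J$. Record $J$ and the length of that copy's block, and discard the other copies. For an efficient sampler this takes polynomial time.

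*The law of the output.* Each weight is a stopped martingale, so $\mathbf E\omega_j=1$. Also $\omega_j\le TD$. For $j\ne j'$, the pair $(r_i+jr_i',\,r_i+j'r_i')\bmod 1$ is uniform on the square, so the weights are pairwise independent. Their average $\bar\omega$ therefore satisfies
$$\mathbf E|\bar\omega-1|\le\sqrt{TD/K}\le q^{-4}.$$
Relative to the experiment in which $J$ is uniform and independent of everything else, the actual experiment has density $\omega_J/\bar\omega$. It is therefore within total variation $q^{-4}$ of the experiment with density $\omega_J$.

In this last experiment, the weight cancels the probabilities $\nu(I_i)$ and replaces them by $f_i(I_i)$. So the selected copy is a true run of the sampler up to its stopping time. The weight does not involve dithers beyond that time, so these remain uniform and independent of the selected run. We may thus repeat the argument for the next block. There are at most $N$ blocks, and the total error is $O(q^{-2})$.

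*The length.* Consider a true run, and let $\Omega_t=\prod_{i\le t}f_i(I_i)/\nu(I_i)$. Integrating out the coordinates from last to first gives, for each $t\ge0$,
$$\mathbf E\Big[e^{-\Lambda}\prod_{i\le t}\frac{f_i(I_i)}{\varphi(I_i)}\Big]\le1.$$
Since $\nu\ge(1-1/q)\varphi$, Markov's inequality gives $\max_t\log\Omega_t\le\Lambda+O(q)$ with probability at least $1-(N+1)e^{-q}$.

Every block except the last multiplies $\Omega_t$ by at least $T$. So there are at most $1+(\Lambda+O(q))/\log T$ blocks. Each takes $\log_2(KN)+O(1)\le(1+\varepsilon)\log_2T$ bits if $T$ is large enough.

*The accuracy.* On a regular run no $x_i$ lies in an extreme cell. Each decoded coordinate is then within $h$ of $x_i$ and has the same sign. For a fixed sign $\varsigma$ we have $\|R(y)-R(y')\|=O(|y-y'|/|y|)$, so each reflection moves by $O(q^{5/2}h)$. Rounding $B$ to multiples of $h$ and taking $c'$ large gives $\|\hat W-X\|_F\le q^{-c}$. ∎

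**Proof of Theorem 3.** Apply Lemma 1 with $L=\mathcal L^*+\frac12n^{-c}\ell(0)$. Since $\mathcal L^*\le\ell(0)$, we obtain $s$ with
$$\mathbf P(\ell(X_s)\le L)\ge n^{-c}2^{-bmn}/6.$$
This event is nonempty, so the bound on the condition number forces $|s|\le n^{O(1)}$.

Take $B=\operatorname{diag}(s)$ and independent standard Gaussian vectors in (1). Each successive column of the two orthogonal factors is uniform on the unit sphere orthogonal to the earlier columns. Hence $X$ has the law of $X_s$. It is independent of the norms of the vectors.

Let $E$ be the event that $\ell(X)\le L$ and that each vector has norm in $[\sqrt d/2,2\sqrt d]$, where $d$ is its dimension. The sampler draws from the Gaussian law conditioned on $E$. Its runs are regular for large $n$, and
$$\Lambda=-\log\mathbf P(E)\le bmn\log2+O(n).$$
Apply Lemma 2 with a sufficiently large accuracy exponent. Since $\ell(0)\ge n^{-c}\|H\|mn$, replacing $X$ by $\hat W$ adds at most $\frac12n^{-c}\ell(0)$ to the loss. ∎

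### Subsection 4.1 (Gaussian Programs)

**Proof of Lemma 4.** Multiply each vector by $\sqrt d/\rho$ before emitting it. This leaves its reflection unchanged. The emitted vector $x$ is conditionally Gaussian with $\mathbf E|x|^2=d$, and so $\operatorname{Var}|x|^2\le2d^2$.

Its contribution to $\Lambda$ is the cost (3) plus $(|x|^2-|\xi|^2)/2$, where $\xi$ is the standardized version of $x$. This last term has conditional mean zero and variance at most $d+d^2$. The sum of these terms has variance $O(n^3)$, so it is $o(mn)$ whp.

Chebyshev's inequality gives $\mathbf P(|x|>q/2)=O(q^{-2})$. Some coordinate of $x$ has second moment at least 1, and such a Gaussian has uniformly bounded density on $[-\frac12,\frac12]$. Hence $\mathbf P(|x|<q^{-2})=O(q^{-2})$. A union bound over the $2p$ vectors gives regularity. ∎

### Subsection 4.2 (An Optimal Encoder at Every Rate)

**Proof of Lemma 6.** For $\kappa\ge0$, define
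$$\Gamma(A,s,\kappa)=\max_Q\ \mathbf E_Q\langle A,X\rangle,\qquad X=U\operatorname{diag}(s)V^T.$$
Here $Q$ ranges over laws of orthonormal frames $(U,V)$ with density at most $e^\kappa$ relative to the Haar law $P$. This quantity depends on $A$ only through its singular values.

Apply Lemma 1 with $L=\mathcal L^*+1$, noting that $\mathcal L^*\le p$. Clip $s$ at 1. Clipping projects $X_s$ onto the operator-norm ball, which contains $A$, so it cannot increase the error. Conditioning $P$ on the event in Lemma 1 gives
$$\|A\|_F^2+|s|^2-2\Gamma(A,s,\kappa_1)\le\mathcal L^*+1,\qquad\kappa_1=bpq\log2+\log(2p+2).$$

Write $\Gamma_k=\Gamma(A_k,(s_k,\dots,s_p),\kappa_k)$, with $\Gamma_{p+1}=0$. We will find $(u_k,v_k)$ and $\kappa_{k+1}\ge0$ such that
$$\Gamma_k\le s_ku_k^T\bar A_kv_k+\Gamma_{k+1}+O(p^{-1/4}),\tag{5}$$
$$\operatorname{KL}(\gamma_k\|\gamma_k^0)\le\kappa_k-\kappa_{k+1}+O(p^{3/4}\log p).\tag{6}$$
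Summing over $k$ then proves the lemma.

*Averaging loses little.* Let $Q$ attain $\Gamma_k$, and put $t_i=\mathbf E_QX_{ii}\in[-1,1]$. Permuting rows and columns simultaneously preserves the density constraint. By the rearrangement inequality, we may assume that $t$ is sorted like the diagonal of $A_k$.

On each group, the diagonal of $A_k-\bar A_k$ sums to zero and is bounded by $p^{-1/2}$. The group therefore contributes at most $wp^{-1/2}$ times the oscillation of $t$ on it. These oscillations sum to at most 2, so
$$\mathbf E_Q\langle\bar A_k,X\rangle\ge\Gamma_k-2wp^{-1/2}.$$

*Choosing the pair.* Every $\mathcal G_k$-orbit of pairs contains a point supported on the loose indices and the first two indices of each group. That is a fixed set of $O(p^{3/4})$ coordinates. So the pairs of unit vectors can be partitioned into $J=\exp(O(p^{3/4}\log p))$ measurable cells, each within distance $p^{-5}$ of a single orbit.

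Classify $(U,V)$ by the cell of its first columns. Cells of $Q$-mass below $1/(Jp^2)$ have total mass at most $p^{-2}$, and $|\langle\bar A_k,X\rangle|\le p$. Hence some cell $C$ satisfies
$$Q(C)\ge\frac1{Jp^2},\qquad\mathbf E_Q[\langle\bar A_k,X\rangle\mid C]\ge\Gamma_k-O(p^{-1/4}).$$
Let $(u_k,v_k)$ lie on the orbit associated with $C$, and set $e^{\kappa_{k+1}}=e^{\kappa_k}P(C)/Q(C)$. This number bounds the density of $Q(\cdot\mid C)$ relative to $P(\cdot\mid C)$. In particular, $\kappa_{k+1}\ge0$.

*Proof of (5).* For each pair in $C$, measurably choose orthogonal maps $O,O'$ that send it to $(u_k,v_k)$. We take an element of $\mathcal G_k$, followed on each side by a plane rotation through an angle $O(p^{-5})$. Then $\|O\bar A_kO'^T-\bar A_k\|_*=O(p^{-5})$. Since $\|X\|\le1$,
$$\langle\bar A_k,X\rangle=s_ku_k^T\bar A_kv_k+\langle\bar A_k,\,U'\operatorname{diag}(s_{k+1},\dots,s_p)V'^T\rangle+O(p^{-5}),$$
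where $U',V'$ are the remaining columns of $OU,O'V$.

Under $P(\cdot\mid C)$ these are Haar frames in $u_k^\perp$ and $v_k^\perp$, because $O,O'$ depend only on the first columns. Under $Q(\cdot\mid C)$ their density is at most $e^{\kappa_{k+1}}$. So the second term has mean at most $\Gamma_{k+1}$.

*Proof of (6).* The function $F=\log(d\gamma_k/d\gamma_k^0)$ is a $\mathcal G_k$-invariant quadratic with $\nabla^2F\preceq qI$. The law $\gamma_k$ has the same mean as the orbit law, and its covariance is larger by $p^{-4}I$. Therefore
$$\operatorname{KL}(\gamma_k\|\gamma_k^0)=\mathbf E_{\gamma_k}F\le F(u_k,v_k)+O(1).$$
On bounded sets, $|\nabla F|=O(p^4)$. Hence $F\ge\operatorname{KL}(\gamma_k\|\gamma_k^0)-O(1)$ on
$$C^+=\{(\alpha u,\beta v):(u,v)\in C,\ \alpha,\beta\in[1,1+p^{-5}]\}.$$
Under $\gamma_k^0$, directions and radii are independent, and the radii have densities bounded below on this interval. So $\gamma_k^0(C^+)\ge p^{-O(1)}P(C)$. Since $\gamma_k(C^+)\le1$,
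$$\operatorname{KL}(\gamma_k\|\gamma_k^0)\le-\log P(C)+O(\log p)\le\kappa_k-\kappa_{k+1}+\log(Jp^2)+O(\log p).\qquad∎$$

**Proof of Lemma 7.** *The cost.* Process the columns of $(Z,Y)$ one pair at a time. Gram–Schmidt needs only the component of each column orthogonal to the earlier columns. Emit that component, written in the basis of the orthogonal complement supplied by the earlier reflections. This gives the form (1), with $B$ diagonal. Given the past, the two components are jointly Gaussian, so the procedure is a Gaussian program.

Compare a pair of columns at stage $k$ with $M$ independent copies of $\gamma_k^0$, scaled by $M^{-1/2}$. The covariance term of the divergence occurs $M$ times. The mean term occurs once and is multiplied by $M$. So the divergence is $M\operatorname{KL}(\gamma_k\|\gamma_k^0)$. By data processing, the chain rule and (3), this bounds the conditional expected cost of the two emitted vectors.

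All conditional covariances are at least $(p^{-4}/M)I$, and $\mathbf E\rho^2=O(1)$. For a fixed plan, each cost therefore has second moment $O(M^2\log^2M)$. There are $pM$ pairs. Chebyshev's inequality for martingales bounds the total by $M^2(\mathrm{cost}+o(1))$ whp.

*One stage.* Let $S$ be the $2\times2$ Gram matrix of $(u_k,v_k)$ restricted to one group; for a surplus group it is $1\times1$. Apart from the added noise, the corresponding rows of $[Y\ Z]$ equal $G(S^{1/2}\otimes I_M)$. Here $G$ has $wM$ rows, at most $2M$ columns, and i.i.d. $\mathcal N(0,1/(wM))$ entries.

Whp the singular values of $G$ are $1\pm O(w^{-1/2})$. Replacing $G$ by its polar factor changes these rows by $O(\sqrt{\|S\|/w})$ in operator norm. The result has Gram matrix exactly $S\otimes I_M$. It is therefore the image, under an element of $\mathrm O(wM)$, of the same rows of $[u_k\otimes I_M\ \ v_k\otimes I_M]$.

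The norms $\|S\|$ sum to at most 2. Loose rows are exact apart from the added noise, whose total operator norm is $O(p^{-3/2})$ whp. Thus whp $Y,Z$ are within $\zeta=O(p^{-1/8})$, in operator norm, of orthonormal frames $Y_0,Z_0$. These frames are the images of $u_k\otimes I_M$ and $v_k\otimes I_M$ under a symmetry of $\bar A_k\otimes I_M$.

Write $Y=\hat Y_k\Theta$, with $\Theta$ upper triangular with positive diagonal. Using $\Theta_{ii}\ge1+\log\Theta_{ii}$,
$$\|Y-\hat Y_k\|_F^2=\|\Theta-I\|_F^2\le\sum_i\big(\sigma_i(Y)^2-1-2\log\sigma_i(Y)\big)=O(\zeta^2M).$$
So $\|\hat Y_k-Y_0\|_*=O(\zeta M)$, and likewise for $Z$. It follows that
$$\langle\bar A_k\otimes I_M,\hat Y_k\hat Z_k^T\rangle=M\,u_k^T\bar A_kv_k+O(\zeta M).$$
By Mirsky's inequality, the restriction in step 4, written in its singular bases, is also within $O(\zeta M)$ of $A_{k+1}\otimes I_M$ in nuclear norm.

*Summing the stages.* Let $X_k=\sum_{j\ge k}s_j\hat Y_j\hat Z_j^T$, so $\|X_k\|\le1$. Let $T_k$ be the matrix that equals $A_k\otimes I_M$ in the working bases at the start of stage $k$.

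In the bases produced by step 1, the coordinates of $X_k$ are independent of that step's rotation. The coordinates of $T_k$ average to $\bar A_k\otimes I_M$ over the rotation. Combining this with the two estimates above gives
$$\mathbf E\langle T_k,X_k\rangle\ge Ms_ku_k^T\bar A_kv_k+\mathbf E\langle T_{k+1},X_{k+1}\rangle-O(\zeta M)-o(M).$$
Sum over the $p$ stages and use $\|X\|_F^2=M|s|^2$. ∎

**Proof of Theorem 5.** *Step 1: bounded matrices with $H=I$.* We show that, for fixed $b$ and $\epsilon$, every large $A$ with $\|A\|\le1$ can be encoded in $(b+O(\epsilon))pq$ bits with expected squared error at most $\mathcal L^*(A,I,b)+O(\epsilon p)$.

Sort matrices into finitely many classes by rounding $q/p$, and $\lceil1/\epsilon\rceil$ equally spaced quantiles of the singular values, to multiples of $\epsilon$. Choose $p_*$ so that for $p\ge p_*$ the error terms in Lemmas 6 and 7 are at most $\epsilon pq$ for cost and $\epsilon p$ for loss.

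Consider a class that contains matrices with $p\ge p_*$. Among those, fix a $q_0\times p_0$ matrix $A_0$ for which $\mathcal L^*(A_0,I,b)/p_0$ is within $\epsilon$ of the infimum. Fix its plan from Lemma 6. This finite library is part of the algorithm.

Given a large $A$ in that class, let $M=\lceil\max(q/q_0,p/p_0)\rceil$. Pad $A$ with zeros to size $q_0M\times p_0M$. Each dimension grows by a factor $1+O(\epsilon)$. In its singular bases, the padded matrix is within $O(\epsilon p)$ of the diagonal form of $A_0\otimes I_M$ in nuclear norm.

Run Algorithm 2 in these bases. All matrices involved have norm at most 1, so the expected squared error is at most
$$M\mathcal L^*(A_0,I,b)+O(\epsilon p)\le\mathcal L^*(A,I,b)+O(\epsilon p).$$
By Lemmas 2, 4 and 7, the string has $(b+O(\epsilon))pq$ bits whp. If it is longer, or if its error exceeds $\|A\|_F^2$, output zero. This adds $o(p)$ to the expected error.

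*Step 2: low-rank terms.* Let $E\in\mathbb R^{m\times n}$ have rank at most $r=2\lceil\delta n\rceil$ and $\|E\|_F^2\le4mn$. Write $E=FG^T$, where $G$ has $r$ orthonormal columns. Round $F$ to $\delta^2\mathbb Z$ and $G$ to $(\delta^2/\sqrt n)\mathbb Z$, entrywise, independently and without bias. Then $\hat E=\hat F\hat G^T$ has mean $E$. Splitting the error as $(\hat F-F)G^T+\hat F(\hat G-G)^T$ gives
$$\mathbf E\|(\hat E-E)H^{1/2}\|_F^2\le\frac{\delta^4}4\Big(m+\frac{\mathbf E\|\hat F\|_F^2}{n}\Big)\operatorname{tr}H\le2\delta^4m\operatorname{tr}H.\tag{7}$$
The $(m+n)r$ stored integers always have root mean square $\delta^{-O(1)}$. An Elias code therefore uses at most $\delta'mn$ bits, where $\delta'=O(\delta\log(1/\delta))$.

*Step 3: the general case.* Split $W=W_1+W_2$, where $W_1$ holds the top $\lceil\delta n\rceil$ singular values. Then $\|W_2\|^2\le m/\delta$.

By (7) with $H=I$, a fixed set of $2^{\delta'mn}$ matrices approximates every rotation of $W_1$ within Frobenius distance $\delta^2\sqrt{2mn}$. Subtracting this set from a codebook for $W$ gives a codebook for $W_2$. By Minkowski's inequality and $\mathcal L^*(W,I,b)\le mn$,
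$$\mathcal L^*(W_2,I,b+\delta')\le\mathcal L^*(W,I,b)+O(\delta^2)mn.$$
Apply Step 1 to $W_2/\sqrt{m/\delta}$ at rate $b+\delta'$, with $\epsilon=\delta^3$. This yields $X$ with
$$\mathbf E\|W_2-X\|_F^2\le\mathcal L^*(W,I,b)+O(\delta^2)mn,\qquad\|W_2-X\|_F^2\le mn.$$

Let $\Pi$ project onto the top $\lceil\delta n\rceil$ eigenvectors of $H$. Apply Step 2 to $E=W_1+(W_2-X)\Pi$, and output $\hat W=X+\hat E$. Since $W-X-E=(W_2-X)(I-\Pi)$ and $\hat E$ is unbiased,
$$\mathbf E\,\ell(\hat W)\le\lambda_{\lceil\delta n\rceil}\big(\mathcal L^*(W,I,b)+O(\delta^2)mn\big)+2\delta^4m\operatorname{tr}H.$$
Now $\lambda_{\lceil\delta n\rceil}\le\operatorname{tr}H/(\delta n)$ and $\lambda_n\mathcal L^*(W,I,b)\le\mathcal L^*(W,H,b)$. So the additive error is $O(\delta)m\operatorname{tr}H$, and the rate is $b+2\delta'+O(\delta^3)$. Take $\delta$ small. ∎

### Subsection 5.1 (An Explicit Encoder for General Hessians)

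**Proof of Theorem 8.** The vector $z_1$ has cost zero. Index the other vectors by $t$, with dimensions $d_t$, conditional covariances $\Sigma_t$, and $\rho_t$ as in (3).

Each vector lists coordinates of $X$ along orthonormal directions of $\mathbb R^{mn}$. These directions are determined by the past and are orthogonal to all earlier ones. So Algorithm 3 is a Gaussian program, and the $\Sigma_t$ are successive Schur complements of $\Sigma$ in an orthonormal basis. Hence $\prod_t\det\Sigma_t=\det\Sigma$ and $\|\Sigma_t\|\le\|\Sigma\|$. By (3),
$$2\,\mathrm{cost}+\log\det\Sigma=\sum_td_t\log\frac{\rho_t^2}p-\sum_td_t\log\frac{d_t}p.\tag{8}$$
The dimensions run through $q-p+1,\dots,q$ and $1,\dots,p-1$. The last sum is therefore
$$p^2\Big(\int_{a-1}^ax\log x\,dx+\int_0^1x\log x\,dx\Big)+o(p^2)=-pq\,c_a+o(p^2).$$

*A discriminant bound.* Consider a bidiagonal matrix with positive diagonal $\alpha_k$, positive superdiagonal $\beta_k$, and singular values $x_i$. Its Gram matrix $S$ is tridiagonal, with off-diagonal entries $\alpha_k\beta_k$. The matrix $[e_1,Se_1,\dots,S^{p-1}e_1]$ is triangular with determinant $\prod_k(\alpha_k\beta_k)^{p-k}$. In the eigenbasis of $S$, it is the Vandermonde matrix of the $x_i^2$ with rows multiplied by the coordinates of $e_1$. These coordinates have modulus at most 1. Since also $\prod_k\alpha_k=\prod_ix_i$,
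$$\prod_k\alpha_k^{q-k+1}\prod_{k<p}\beta_k^{p-k}\le\prod_{i<j}|x_i^2-x_j^2|\prod_ix_i^{q-p+1}.\tag{9}$$

Let $B'$ be $B$ with each vector's norm replaced by its $\rho_t$. Then $\mathbf E\|B'\|_F^2=\mathbf E\|B\|_F^2=O(mn)$. Applying (9) to $B'/\sqrt p$ bounds (8) by $pq\log\mathcal P_\eta(\mu_{B'})+o(pq)$ whp.

*Returning to $X$.* If $x$ is the $t$-th vector, the Gaussian Poincaré inequality gives, conditionally on the past,
$$\mathbf E(|x|-\rho_t)^2=2\rho_t(\rho_t-\mathbf E|x|)\le2\operatorname{Var}|x|\le2\|\Sigma\|.$$
So $\mathbf E\|B-B'\|_F^2=O(p)$. The functional $\log\mathcal P_\eta$ is $(4/\eta)$-Lipschitz in Wasserstein-1 distance, and $\mu_B=\mu_X$. By Mirsky's inequality, whp
$$|\log\mathcal P_\eta(\mu_{B'})-\log\mathcal P_\eta(\mu_X)|\le\frac{4\|B-B'\|_F}{\eta p}=o(1).$$
Lemmas 2 and 4 complete the proof. ∎

### Subsection 5.2 (Beating the Gaussian Benchmarks)

**Proof of Corollary 9.** By monotone convergence, $\mathcal P_\eta(\mu)\downarrow\mathcal P_0(\mu)$ as $\eta\downarrow0$. So a strict inequality in (4) for the limit of $\mu_X$ gives a strict saving in Theorem 8 when $\eta$ and $\varepsilon$ are small. Below, $Z$ has i.i.d. $\mathcal N(0,1)$ entries.

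*Part 1.* Let $X=(1-D)W+\sqrt{D(1-D)}\,Z$. Its loss per weight tends to $D$, and its mean squared entry tends to $1-D$. The law $\mu_X$ converges [25], and its support is bounded whp.

Expand the limiting $2k$-th moment of $\mu_X$ by Wick's formula. It equals $(1-D)^{2k}$ times the $2k$-th moment of $\mu_W$, plus a polynomial in lower moments. So the limit of $\mu_X$ determines the limit of $\mu_W$. Gaussian $W$ gives Gaussian $X$, and therefore our limit of $\mu_X$ is not Marchenko–Pastur.

By (4) and Theorem 8, the rate is strictly below
$$\tfrac12\log_2\frac{1-D}{D(1-D)}=\tfrac12\log_2\frac1D.$$
Take $D=4^{-b}$. For fixed $\eta$, the limiting rate bound is continuous in $D$, by the Lipschitz estimate above. It therefore stays below $b$ for a slightly smaller $D$.

*Part 2.* Put $S=TH(I+TH)^{-1}$ and $\tau=\operatorname{tr}S^2/\operatorname{tr}S$. Apply Theorem 8, conditionally on $W$, to
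$$X=WS+\sqrt\tau\,Z(I-S)^{1/2}.$$
Write $t=T\lambda/(1+T\lambda)$, and use $\tau$ also for its limit $\mathbf Et^2/\mathbf Et$. Since $\lambda(1-t)=t/T$, the loss per weight tends to
$$\mathbf E\big[\lambda\big((1-t)^2+\tau(1-t)\big)\big]=\mathbf Et/T=D_{\rm rc}.$$
Up to the factor $1+\varepsilon$, the rate bound is $R_{\rm rc}+\frac12\log_2(\mathcal P_\eta(\mu_X)/\tau)+o(1)$.

The rows of $X$ are i.i.d. $\mathcal N(0,C)$, where $C=S^2+\tau(I-S)$ and $\operatorname{tr}C=\tau n$. By the Marchenko–Pastur theorem for general covariances, $\mu_X$ converges to a compactly supported law.

If $t^2+\tau(1-t)$ were almost surely constant, it would equal $\tau$. That forces $t\in\{0,\tau\}$, which the hypothesis excludes. So $\operatorname{tr}C^2/n$ tends to a limit above $\tau^2$. The identity
$$\mathbf E\operatorname{tr}\big((X^TX)^2\big)=m(m+1)\operatorname{tr}C^2+m(\operatorname{tr}C)^2$$
shows that the limiting fourth moment of $\mu_X$ exceeds its value for i.i.d. $\mathcal N(0,\tau)$ entries. The limit is therefore not Marchenko–Pastur, and (4) gives $\mathcal P_0<\tau$. ∎
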